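# The Optimal Large Deviations Exponent for Predicting Individual Binary Sequences in the Presence of Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual binary sequence is to be predicted from noisy observations of its past, in competition with a finite set of experts, with all losses charged on the clean sequence. Weissman and Merhav showed that the probability of a per-symbol regret above $\varepsilon$ can be made exponentially small, and left the best exponent undetermined. That exponent is found here, in the worst case over expert classes. The result holds for general loss functions, including the logarithmic loss, and for known or arbitrarily varying memoryless channels, without moment conditions. The convex exponent curves that one predictor can guarantee at all thresholds are also characterized. Two special cases are then treated. For the binary symmetric channel and the square loss, the exponent has a closed form, and no single predictor attains it on an interval of thresholds. For additive noise, bounded variance suffices for a positive exponent, and the exact exponent is computed for Gaussian noise and the square loss.

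## 1 Introduction

Let $x_1,x_2,\ldots$ be an arbitrary binary sequence, and let $y_t$ be a noisy version of $x_t$. At time $t$ a predictor, having seen only $y_1,\ldots,y_{t-1}$, announces $P_t\in[0,1]$ and is charged $L(x_t,P_t)$. Its *regret* $R_n$ is its cumulative loss minus that of the best member of a class $\mathcal F$ of experts. The regret is random because of the noise, and the predictor cannot observe it. How unlikely can a large regret be made?

Weissman and Merhav [13] developed the general theory of this setting. Their Theorem 6 gives an exponential bound on $\Pr\{R_n>n\varepsilon\}$ when the loss is bounded and $x_t$ has an unbiased estimator satisfying Bernstein's moment condition. For a binary symmetric channel (BSC) with crossover probability $p$ and a loss bounded by $B$, the resulting exponent, valid for every finite class, is [13, Theorem 24]

$$\frac{\varepsilon^2p(1-2p)^2}{16B^2(1-p)(4p^2-3p+1)}.\tag{1}$$

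Their only converse is the bound $\ln(1/p)$ for small $\varepsilon$. They explicitly leave aside both the best exponent and the logarithmic loss.

Later work extended the setting to finite-state predictors [14] and to filtering [15]. Sharp orders of the regret under noisy feedback appear in [11] and [1]. Wu, Grama and Szpankowski [17] treat general sets of noise distributions when some expert makes no errors. High-probability bounds for much more general feedback are given in [10] and [4]. These bounds leave constant or logarithmic factors undetermined, so they do not identify an exponent. As far as we know, the optimal exponent has remained open even for the BSC.

Our main result, Theorem 6 below, determines it. For the BSC and the square loss, for example, the best number that can replace (1) is

$$\ln\frac{\cosh\beta}{\cosh(\beta\sqrt{1-4\varepsilon})},\qquad \beta=\frac12\ln\frac{1-p}{p},\quad 0<\varepsilon<\frac14.\tag{2}$$

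This is of order $\varepsilon$ rather than $\varepsilon^2$, and it diverges as $p\to0$, whereas (1) vanishes. At $p=\varepsilon=0.1$ it is about $0.1855$, while (1) is about $0.00006$.

The exponent has a simple interpretation. An atypical stretch of noise can make several differently composed clean sequences look alike. The predictor must then treat them alike, although each of them has an expert suited to it. We show that the cheapest such confusion is the only obstacle.

The proofs use several existing ideas. Choosing the prediction and the weight update together, by a minimax argument, is the *exploration by optimization* method of [9] and [8]. Its dual is the information-theoretic analysis of [12], and a high-probability version was introduced in [4]. Keeping weights on pairs of an expert and a learning rate follows [7]. The condition in Theorem 5 is in the spirit of Blackwell's criterion for convex sets [2], and the converse uses the change of measure familiar from hypothesis testing [3]. The new ingredients are a one-step inequality that prices atypical noise and information separately, so that nothing is lost in the exponent, and a converse that matches it.

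Section 2 contains the general results. Section 3 applies them to binary noise, and Section 4 to real-valued noise. The three lemmas of Section 2 are proved in the appendices.

## 2 Main Results for the General Case

The observations lie in a measurable space $A$. The channel is described by two nonempty sets $\mathcal W_0,\mathcal W_1$ of probability laws on $A$, all absolutely continuous with respect to one probability measure $\mu$. An *input* is a deterministic sequence $\omega=\{(x_t,W_t)\}_{t\ge1}$ with $W_t\in\mathcal W_{x_t}$. Under $\omega$, the $y_t$ are independent with laws $W_t$. Singleton sets describe a known memoryless channel, and larger sets describe an arbitrarily varying one.

We assume that $L(0,\cdot),L(1,\cdot):[0,1]\to[0,\infty]$ are continuous, and finite on $(0,1)$. We also assume that for all $a,a'\in[0,1]$ and $0<\gamma<1$ there is an $a''$ with

$$L(x,a'')\le\gamma L(x,a)+(1-\gamma)L(x,a'),\qquad x=0,1.\tag{3}$$

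The absolute, square, Hellinger and logarithmic losses all qualify.

For every $\eta>0$ there is a measurable *rounding* $a\mapsto[a]_\eta$, with values in a finite subset of $(0,1)$, such that

$$L(x,[a]_\eta)\le L(x,a)+\eta,\qquad x=0,1.\tag{4}$$

Indeed, for each $a$ some interior point satisfies (4) strictly. The same point serves a neighborhood of $a$, and $[0,1]$ is compact. With $0\cdot\infty=0$, put

$$\ell(\theta,a)=(1-\theta)L(0,a)+\theta L(1,a),\qquad H(\theta)=\min_a\ell(\theta,a).$$

The function $H$ is concave, and by (4) it is continuous on $[0,1]$.

A predictor or expert $F$ is a sequence of measurable maps $F_t:A^{t-1}\to[0,1]$. In particular, it does not know the horizon. Let

$$L_F(n)=\sum_{t=1}^nL(x_t,F_t(y^{t-1})),\qquad R_n=L_P(n)-\min_{F\in\mathcal F}L_F(n).$$

The predictors and experts we construct have finite losses, so the meaning given to $\infty-\infty$ is immaterial. As in [13], the quantity of interest is

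$$I(P,\mathcal F,\varepsilon)=\liminf_{n\to\infty}-\frac1n\ln\sup_\omega\Pr\{R_n>n\varepsilon\}.$$

We next formalize confusion. Let $D$ denote relative entropy, and let $D_x(V)=\inf_{W\in\mathcal W_x}D(V\|W)$. A *test source* is a finitely supported random pair $(X,V)$, where $X$ is a bit and $V$ is a law on $A$ with $D_X(V)<\infty$. Its *bias*, *cost* and *output* are

$$\theta=\Pr\{X=1\},\qquad d=\mathbb E D_X(V),\qquad Q=\mathbb E V.$$

A list $(\theta_j,d_j)_{j=1}^m$ is *confusable* if there are $m$ sequences of test sources whose biases tend to $\theta_j$, whose costs tend to $d_j$, and whose outputs approach one another in total variation. Permuting, deleting or repeating entries preserves confusability.

For a probability vector $\pi$, write $\bar\theta=\sum_j\pi_j\theta_j$ and

$$v(\pi,\theta)=H(\bar\theta)-\sum_j\pi_jH(\theta_j).$$

This is the excess loss caused by not knowing $j$. For test sources with outputs $Q_j$, write $\bar Q=\sum_j\pi_jQ_j$ and $\iota=\sum_j\pi_jD(Q_j\|\bar Q)$. This is the information that one observation carries about $j$. For a function $\varphi$ on $[0,\infty)$ and $K>0$, define

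$$\Gamma(\varphi)=\sup\Big\{v(\pi,\theta)-\sum_j\pi_j\varphi(d_j)\Big\},\qquad
\Gamma_K(\varphi)=\sup\Big\{v(\pi,\theta)-\sum_j\pi_j\varphi(d_j)-K\iota\Big\}.$$

The first supremum is over confusable lists and the second is over all finite families of test sources. In both, $\pi$ is arbitrary. Call $\varphi$ *polygonal* if

$$\varphi(d)=\min_{1\le k\le r}(b_k+\kappa_kd),\qquad\text{with all }\kappa_k>0.\tag{5}$$

We use Pinsker's inequality $\|V-W\|_1^2\le2D(V\|W)$ and the Gibbs inequality

$$\int g\,dV\le D(V\|W)+\ln\int e^g\,dW.\tag{6}$$

For bounded $g$, equality holds in (6) when $dV\propto e^g\,dW$.

The first of our three lemmas supplies one step of the predictor.

**Lemma 1** *Let $\varphi$ be as in (5), with $\Gamma_K(\varphi)\le0$. Let $w$ be a strictly positive probability vector of length $m$, and let $f_j\in(0,1)$ and $k(j)\in\{1,\ldots,r\}$ for $j\le m$. Then there are $a\in[0,1]$ and measurable functions $\rho_j:A\to(0,\infty)$, with $\sum_jw_j\rho_j\le1$, such that for all $j$, $x$ and $W\in\mathcal W_x$,*

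$$L(x,a)-L(x,f_j)+\kappa_{k(j)}\ln\int\rho_j^{-K/\kappa_{k(j)}}\,dW\le b_{k(j)}.\tag{7}$$

The second shows that a high price on information leaves only confusable lists to consider.

**Lemma 2** *If $\varphi$ is polygonal and $\Gamma(\varphi)<0$, then $\Gamma_K(\varphi)\le0$ for some finite $K$.*

The third underlies all our converses.

**Lemma 3** *Let $(\theta_{t,i},d_{t,i})_{i=1}^N$, $1\le t\le T$, be confusable lists, and put $\bar d_i=T^{-1}\sum_td_{t,i}$. Let a probability vector $\pi$ and numbers $\varepsilon_i$ satisfy*

$$\sum_i\pi_i\varepsilon_i<\frac1T\sum_{t=1}^Tv(\pi,\theta_t).\tag{8}$$

*Then there is a class $\mathcal F$ of at most $N$ experts, which ignore the observations and have period $T$, such that every predictor $P$ has $I(P,\mathcal F,\varepsilon_i)\le\bar d_i$ for some $i$.*

We begin with a non-asymptotic bound that holds at all times simultaneously.

**Theorem 4** *Let $\varphi$ be as in (5), with $\Gamma_K(\varphi)\le0$. For every class of $N$ experts there is a predictor such that, for every input, every $k\le r$ and every $u\ge0$,*

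$$\Pr\{R_n>nb_k+K\ln(rN)+1+\kappa_ku\ \text{ for some }n\}\le Ne^{-u}.$$

*Proof:* The predictor keeps a weight for each pair $j=(F,k)$, initially $w_{1,j}=1/(rN)$. Put $k(j)=k$ and $\eta_t=2^{-t}/3$.

**Prediction:** Let $f_{t,j}=[F_t(y^{t-1})]_{\eta_t}$. Let $\tilde w$ be the first positive rational probability vector, in a fixed enumeration, with $w_{t,j}\le e^{\eta_t/K}\tilde w_j$ for all $j$. Take $(a_t,\rho_t)$ from Lemma 1 applied to $(\tilde w,f_t)$, and predict $[a_t]_{\eta_t}$.

**Update:** Let $w_{t+1,j}$ be proportional to $w_{t,j}\rho_{t,j}(y_t)$, normalized to sum to one.

Only countably many instances of Lemma 1 can arise. Fixing a solution to each in advance makes the predictor measurable.

The normalizing sum in the update is at most $e^{\eta_t/K}$. Since $w_{n+1,j}\le1$, telescoping gives

$$K\sum_{t=1}^n\ln\rho_{t,j}(y_t)\le K\ln(rN)+\tfrac13.$$

For $j=(F,k)$, inequality (7) shows that

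$$S_n=\prod_{t=1}^n\exp\Big\{\frac{L(x_t,a_t)-L(x_t,f_{t,j})-b_k}{\kappa_k}\Big\}\,\rho_{t,j}(y_t)^{-K/\kappa_k}$$

is a nonnegative supermartingale with $S_0=1$. Rounding the advice and the predictions costs at most $2/3$ in total. Hence

$$L_P(n)-L_F(n)\le nb_k+K\ln(rN)+1+\kappa_k\ln S_n.\tag{9}$$

The maximal inequality gives $\Pr\{\sup_nS_n>e^u\}\le e^{-u}$. A union bound over $F$ completes the proof. □

The next theorem describes what one predictor can guarantee at all thresholds. Here $\varphi(\alpha)$ is the per-symbol regret tolerated at probability level $e^{-n\alpha}$, so concave $\varphi$ correspond to convex exponent curves.

**Theorem 5** *Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing. The following are equivalent.*

1. *For every finite $\mathcal F$ there is one predictor $P$ such that $I(P,\mathcal F,\varepsilon)\ge\alpha$ whenever $\varepsilon>\varphi(\alpha)$.*
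2. *$\Gamma(\varphi)\le0$.*

*Proof:* If item 2 fails, some confusable list and some $\pi$ have $v(\pi,\theta)>\sum_j\pi_j\varphi(d_j)$. Choose $\alpha_j>d_j$ and $\varepsilon_j>\varphi(\alpha_j)$ with $\sum_j\pi_j\varepsilon_j<v(\pi,\theta)$. Lemma 3 with $T=1$ shows that item 1 fails.

Now assume item 2. Enumerate the lines $b_k+\kappa_kd$ with rational coefficients and $\kappa_k>0$ that lie above $\varphi$ on $[0,\infty)$. Their infimum is $\varphi$, and every $b_k\ge0$. The function

$$\varphi_r(d)=\frac1r+\min_{k\le r}(b_k+\kappa_kd)$$

has $\Gamma(\varphi_r)\le-1/r$. Lemma 2 therefore provides $K_r$ with $\Gamma_{K_r}(\varphi_r)\le0$.

Put $C_r=K_r\ln(r|\mathcal F|)+1$. Choose integers $0=t_1<t_2<\cdots$ with $t_r\ge r(C_1+\cdots+C_r)$ for $r\ge2$. During stage $r$, which consists of the times $t_r<t\le t_{r+1}$, run a fresh copy of the predictor of Theorem 4 for $\varphi_r$. The experts continue to see the whole past, which does not affect the proof of (9).

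Fix $F$ and $k$, and add the inequalities (9) over the stages $r\ge k$, up to time $n$. The constants $C_r$ and the terms $1/r$ contribute $o(n)$. The stages before $k$ contribute at most a constant, since the predictions made there lie in a finite subset of $(0,1)$. Thus

$$L_P(n)-L_F(n)\le nb_k+o(n)+\kappa_k\ln S_n,$$

where the $o(n)$ term is deterministic and independent of the input. Here $S_n$ is the product of the supermartingales of the stages, so $\mathbb ES_n\le1$. Markov's inequality and a union bound give $I(P,\mathcal F,\varepsilon)\ge(\varepsilon-b_k)/\kappa_k$ for every $k$. If $\varepsilon>\varphi(\alpha)$, some $k$ has $b_k+\kappa_k\alpha<\varepsilon$, and item 1 follows. □

We can now identify the exponent. Let $\mathcal Z\subset\mathbb R^2$ be the convex hull of the points $(v(\pi,\theta),\pi\cdot d)$, over all confusable lists and all $\pi$, where $\pi\cdot d=\sum_j\pi_jd_j$. Define, with $\inf\emptyset=\infty$,

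$$\mathcal E(\varepsilon)=\inf\{d:(v,d)\in\mathcal Z,\ v\ge\varepsilon\},\qquad\varepsilon_{\max}=\sup\{v:(v,d)\in\mathcal Z\}.$$

**Theorem 6** *For every $\varepsilon>0$ other than $\varepsilon_{\max}$,*

$$\inf_{\mathcal F\ \mathrm{finite}}\ \sup_P\ I(P,\mathcal F,\varepsilon)=\mathcal E(\varepsilon).$$

*Every finite class admits a predictor with $I(P,\mathcal F,\varepsilon)\ge\mathcal E(\varepsilon)$. The infimum is unchanged if the experts must be periodic and ignore the observations.*

*Proof:* If $\varepsilon>\varepsilon_{\max}$, Theorem 5 with $\varphi\equiv\varepsilon_{\max}$ gives an infinite exponent. So let $\varepsilon<\varepsilon_{\max}$. The function $\mathcal E$ is convex and nondecreasing. It is finite, hence continuous, to the left of $\varepsilon_{\max}$. Also $(0,0)\in\mathcal Z$, so $\mathcal E(0)=0$.

For the direct part we may assume $\mathcal E(\varepsilon)>0$. Then $\mathcal E$ has a subgradient $\lambda>0$ at $\varepsilon$. Every $(v,d)\in\mathcal Z$ satisfies $d\ge\mathcal E(\varepsilon)+\lambda(v-\varepsilon)$, that is,

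$$v\le\varphi(d):=\varepsilon+\frac{d-\mathcal E(\varepsilon)}\lambda.$$

In particular $\varphi(0)\ge0$. Since $\varphi$ is affine, $\Gamma(\varphi)\le0$. Theorem 5 gives a predictor with $I(P,\mathcal F,\varepsilon)\ge\alpha$ for every $\alpha<\mathcal E(\varepsilon)$.

For the converse, fix $\eta>0$. By continuity there is $(v,d)\in\mathcal Z$ with $v>\varepsilon$ and $d<\mathcal E(\varepsilon)+\eta$. Since these inequalities are strict, we may take all the weights defining this point to be rational. After repeating entries and lists, $(v,d)$ is an unweighted average over confusable lists of a common length $N$, each with the uniform $\pi$.

Replace each list by its $N$ cyclic shifts. The right side of (8) is then $v$, and $\bar d_i=d$ for every $i$. Lemma 3, with all $\varepsilon_i=\varepsilon$, gives a class on which every predictor has exponent at most $d<\mathcal E(\varepsilon)+\eta$. □

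*Remarks.* For a known channel $W$ with finite output alphabet, the limits in the definition of $\mathcal E$ are unnecessary. Convexity of $D$ lets us take $V$ to be a function of $X$, and compactness lets us take the outputs equal. One may then generate $\mathcal Z$ from joint laws $Q$ of an index $J$, a bit $X$ and an observation $Y$ *independent of $J$*, at cost $\mathbb E\,D(Q_{Y|X,J}\|W_X)$.

For bounded losses, the bound $\sup_PI\ge\mathcal E(\varepsilon)$ extends to the totally bounded classes of [13, Theorem 24]. Apply Theorem 6 to a fine cover at threshold $\varepsilon-\eta$, and let $\eta\to0$.

### A. Almost Sure Performance

Let $\operatorname{Var}\theta=\sum_j\pi_j(\theta_j-\bar\theta)^2$ and $c_*=\max_{u>0}u^{-1}\ln(1+u^2)\approx0.8047$. Then

$$\begin{aligned}
v&=\operatorname{Var}\theta&&\text{for the square loss},\\
v&\le B\sqrt{\operatorname{Var}\theta}&&\text{for a loss bounded by }B,\\
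v&\le\min\big\{2\sqrt{\operatorname{Var}\theta},\ c_*\sqrt{\operatorname{Var}\theta}+2\operatorname{Var}\theta\big\}&&\text{for the logarithmic loss}.
\end{aligned}\tag{10}$$

The first line holds because $H(\theta)=\theta(1-\theta)$, and the second because $H$ is $B$-Lipschitz. For the third, $v$ is the sum of $\sum_j\pi_j\theta_j\ln(\theta_j/\bar\theta)$ and the same expression in $1-\theta$, and both terms are nonnegative. By Jensen's inequality the first is at most $\bar\theta\ln(1+\operatorname{Var}\theta/\bar\theta^2)$. This is bounded both by $c_*\sqrt{\operatorname{Var}\theta}$ and by $\operatorname{Var}\theta/\bar\theta$. The second term is symmetric, and one of $\bar\theta,1-\bar\theta$ is at least $1/2$.

Theorem 5 of [13] bounds the regret by $O(\sqrt{n\ln\ln n})$ almost surely, for bounded losses and a bounded unbiased estimator. Theorem 4 extends this to the logarithmic loss, and replaces it by a finite bound when $H$ is smooth.

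**Corollary 7** *Let $|h|\le C$ and $\int h\,dW=x$ for all $x$ and $W\in\mathcal W_x$. Let $|\mathcal F|=N$.*

1. *If $H(\theta)+M\theta^2$ is convex for some $M>0$, then some predictor has $\Pr\{\sup_nR_n>1+4MC^2(\ln N+u)\}\le Ne^{-u}$ for all inputs and all $u\ge0$.*
2. *If the loss is bounded or logarithmic, then some predictor has $\limsup_nR_n/\sqrt{n\ln\ln n}<\infty$ almost surely, for every input.*

*Proof:* By the inequalities of Pinsker and Jensen, test sources satisfy

$$\Big|\theta_j-\int h\,dQ_j\Big|\le C\sqrt{2d_j},\qquad\Big|\int h\,d(Q_j-\bar Q)\Big|\le C\sqrt{2D(Q_j\|\bar Q)}.$$

Hence $\operatorname{Var}\theta\le4C^2(\pi\cdot d+\iota)$. In item 1 we have $v\le M\operatorname{Var}\theta$, so Theorem 4 applies with $K=4MC^2$ and $\varphi(d)=Kd$.

In item 2 we have $v\le c\sqrt{\operatorname{Var}\theta}$ for a constant $c$. Theorem 4 therefore applies for every $K$, with $\varphi(d)=c^2C^2/K+Kd$. Restart on blocks of lengths $2^s$, $s\ge0$, taking $K=\sqrt{2^s/\ln(s+2)}$ and $u=2\ln(s+2)$. Except with probability $N/(s+2)^2$, the regret accumulated within block $s$ never exceeds $O(\sqrt{2^s\ln(s+2)})$. Apply the Borel–Cantelli lemma and sum over blocks. □

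Deviation bounds of the type in item 1 are familiar in statistical aggregation [16], [5]. Corollary 9 gives the best tail rate for the BSC and the square loss.

## 3 Binary Valued Noise

In this section the channel is a BSC with $0<p<1/2$, and $\beta$ is as in (2). Writing $\tilde x=2x-1$ and $\tilde y=2y-1$, we have $W_x(y)=e^{\beta\tilde x\tilde y}/(2\cosh\beta)$.

### A. The Square Loss

For $0\le v\le1/4$, let

$$G(v)=\ln\cosh\beta-\ln\cosh(\beta\sqrt{1-4v}).$$

The function $u\mapsto\ln\cosh\sqrt u$ is increasing and strictly concave, since $(\tanh z)/z$ is positive and strictly decreasing for $z>0$. So $G$ is increasing and strictly convex. It satisfies $G(0)=0$ and

$$G'(0)=\lambda_*:=(1-2p)\ln\frac{1-p}p.$$

**Theorem 8** *For the square loss, $\varepsilon_{\max}=1/4$ and $\mathcal E(\varepsilon)=G(\varepsilon)$ for $0<\varepsilon<1/4$.*

*Proof:* Take any test sources and any $\pi$. Let $J$ have law $\pi$, and draw $X$ from source $J$. Put $g_j=2\beta(\theta_j-\bar\theta)$. By (6),

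$$D(V\|W_x)\ge-g_j\int\tilde y\,dV+\ln\cosh\beta-\ln\cosh(\beta\tilde x-g_j).$$

We average this inequality over the sources. Since $\sum_j\pi_jg_j=0$, the Cauchy–Schwarz and Pinsker inequalities give

$$\Big|\sum_j\pi_jg_j\int\tilde y\,dQ_j\Big|=\Big|\sum_j\pi_jg_j\int\tilde y\,d(Q_j-\bar Q)\Big|\le2\beta\sqrt{2v\iota}.$$

Also $\mathbb E(\beta\tilde X-g_J)^2=\beta^2(1-8v+4v)=\beta^2(1-4v)$. Concavity of $\ln\cosh\sqrt u$ now yields

$$\pi\cdot d\ge G(v)-2\beta\sqrt{2v\iota}.\tag{11}$$

Along the sequences defining a confusable list, $\iota\to0$. Since $G$ is convex, it follows that $d\ge G(v)$ on all of $\mathcal Z$.

For equality, take the two sources $X\equiv0$ and $X\equiv1$, with weights $(1-s)/2$ and $(1+s)/2$. Give both the same law $V(y)\propto e^{\beta s\tilde y}$. Their costs are

$$D(V\|W_x)=\beta(s-\tilde x)\tanh(\beta s)+\ln\frac{\cosh\beta}{\cosh\beta s}.\tag{12}$$

Here $v=(1-s^2)/4$, and the weighted average of (12) is $G(v)$. As $s$ ranges over $[0,1]$, $v$ ranges over $[0,1/4]$, and no larger variance is possible. □

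Since $G(v)\ge\lambda_*v$, Theorem 5 gives one predictor with exponent at least $\lambda_*\varepsilon$ at every threshold. The number $\lambda_*$, which reflects the sub-Gaussian constant of a biased bit found by Kearns and Saul [6], also governs the largest regret ever incurred.

**Corollary 9** *Let $0<\lambda<\lambda_*$. For every class of $N$ experts there is a predictor such that, for all inputs and all $z\ge0$,*

$$\Pr\Big\{\sup_nR_n>1+\frac{2\beta^2\ln N}{\lambda(\lambda_*-\lambda)}+z\Big\}\le Ne^{-\lambda z}.$$

*For every $\lambda>\lambda_*$ there is a finite class on which no predictor has $\sup_\omega\Pr\{\sup_nR_n>z\}=O(e^{-\lambda z})$.*

*Proof:* By (11) and the arithmetic-geometric mean inequality,

$$\lambda v\le\pi\cdot d+\frac{2\beta^2}{\lambda_*-\lambda}\,\iota.$$

Apply Theorem 4 with $\varphi(d)=d/\lambda$. If $\lambda>\lambda_*$, choose $\varepsilon$ with $G(\varepsilon)<\lambda\varepsilon$. Theorem 6 gives a class on which $I(P,\mathcal F,\varepsilon)<\lambda\varepsilon$ for every $P$, which excludes such a tail. □

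The optimal predictor of Theorem 6 depends on $\varepsilon$, and this cannot be avoided.

**Corollary 10** *For every nonempty open interval $U\subset(0,1/4)$ there is a finite class on which no predictor has $I(P,\mathcal F,\varepsilon)\ge G(\varepsilon)$ for all $\varepsilon\in U$.*

*Proof:* Choose a rational $s\in(0,1)$ with $v=(1-s^2)/4\in U$. By repeating entries, write the pair in (12) as a list of length $N$ with uniform weights. Its costs are not all equal, because $s\ne0$.

Take each cyclic shift of the list $M$ times, and the list itself once more. The resulting $\bar d_i$ average to $G(v)$ and are not all equal. For large $M$ they lie in $G(U)$. Strict concavity of $G^{-1}$ gives $N^{-1}\sum_iG^{-1}(\bar d_i)<v$. We can therefore choose $\varepsilon_i\in U$ with $G(\varepsilon_i)>\bar d_i$ and $N^{-1}\sum_i\varepsilon_i<v$. Apply Lemma 3. □

### B. The Absolute and Logarithmic Losses

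For these losses the exponent is quadratic near zero, and its leading constant can be computed. Put $\sigma^2=p(1-p)/(1-2p)^2$.

**Theorem 11** *As $\varepsilon\to0$,*

$$\mathcal E(\varepsilon)=(1+o(1))\frac{\varepsilon^2}{2c^2\sigma^2},$$

*where $c=1$ for the absolute loss and $c=c_*$ for the logarithmic loss.*

*Proof:* Let $h(y)=(y-p)/(1-2p)$. Under $W_x$, the variable $h-x$ has mean zero and variance $\sigma^2$. Let $\psi$ be the Legendre transform of $t\mapsto\max_x\ln\int e^{t(h-x)}dW_x$. It is even and convex, and $\psi(u)\sim u^2/(2\sigma^2)$ as $u\to0$.

By (6), every test source has $d\ge\psi(\int h\,dQ-\theta)$. Passing to a subsequence, we find for every confusable list a number $\zeta$ with $d_j\ge\psi(\zeta-\theta_j)$ for all $j$.

Fix $\eta>0$. Choose $u_0>0$ such that $u^2\le2(1+\eta)\sigma^2\psi(u)$ for $|u|\le u_0$. Write $\bar d=\pi\cdot d$. The entries with $|\theta_j-\zeta|>u_0$ have total weight $\gamma\le\bar d/\psi(u_0)$. Deleting them and renormalizing moves $\bar\theta$ by at most $\gamma$, so it changes $v$ by $O(\gamma\ln(1/\gamma))=o(\bar d^{1/2})$ as $\bar d\to0$. The remaining entries have variance at most $2(1+\eta)\sigma^2\bar d/(1-\gamma)$.

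By (10), it follows that $v\le(1+\eta)c\sigma\sqrt{2\bar d}$ for all sufficiently small $\bar d$. Since $v$ is bounded, there is a constant $C_\eta$ such that every confusable list satisfies

$$v\le(1+\eta)c\sigma\sqrt{2\bar d}+C_\eta\bar d.$$

The right side is concave, so the inequality holds on $\mathcal Z$. This proves the lower bound on $\mathcal E$.

For the upper bound, take biases $\theta_j$ close to $\bar\theta$. In source $j$, obtain $V$ from $W_X$ by adding $(1-2p)(\bar\theta-\theta_j)$ to the probability of $y=1$. All outputs then coincide, and $\pi\cdot d=(1+o(1))\operatorname{Var}\theta/(2\sigma^2)$.

For the absolute loss, use the biases $1/2\pm t$ with equal weights, so that $v=\sqrt{\operatorname{Var}\theta}$. For the logarithmic loss, let $u_*$ attain $c_*$. Use the bias $t$ with weight $1/(1+u_*^2)$, and the bias $0$ with the remaining weight. Then $\sqrt{\operatorname{Var}\theta}=u_*\bar\theta$ and $v\ge\bar\theta\ln(1+u_*^2)=c_*\sqrt{\operatorname{Var}\theta}$. In each case, choose $t$ so that $c\sqrt{\operatorname{Var}\theta}=\varepsilon$. □

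## 4 Real Valued Noise

Now let $y_t=x_t+\xi_t$, where the density of $\xi_t$ varies arbitrarily within a family $\mathcal N$ of zero-mean densities. For the absolute loss and noise of variance $\tau^2$, Corollary 35 of [13] gives an exponent below $\varepsilon^2/(32\tau^2)$, and it requires bounds on all moments. We show that two moments suffice, for every loss considered here.

**Theorem 12** *Suppose that one of the following holds.*

*(a) Every member of $\mathcal N$ has variance at most $\tau^2$. Put $\chi=4\tau^2+1$.*

*(b) Every member of $\mathcal N$ satisfies $\mathbb Ee^{t\xi}\le e^{t^2\tau^2/2}$ for all real $t$. Put $\chi=2\tau^2$.*

*Then $\mathcal E(\varepsilon)>0$ for every $\varepsilon>0$. For the square, absolute and logarithmic losses, $\mathcal E(\varepsilon)$ is at least $\varepsilon/\chi$, $\varepsilon^2/\chi$ and $\varepsilon^2/(4\chi)$, respectively.*

*If (b) holds and $\mathcal N$ contains the Gaussian density of variance $\tau^2$, then for the square loss*

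$$\mathcal E(\varepsilon)=\frac{\varepsilon}{2\tau^2},\qquad0<\varepsilon<\frac14,$$

*and every finite class admits one predictor that guarantees this exponent at all these thresholds.*

*Proof:* We first show that for each confusable list there is a number $\zeta$ with

$$(\theta_j-\zeta)^2\le\chi d_j\quad\text{for all }j.\tag{13}$$

Assume (a), and consider the sequences of test sources defining the list. For each value of $(X,V)$, choose $W\in\mathcal W_X$ attaining $D_X(V)$ to within $o(1)$. Let $w_j$ be the density of the mixture $\mathbb EW$ in source $j$. Its mean is $\theta_j+o(1)$, and $\int(y-\frac12)^2w_j\,dy\le\tau^2+\frac14$. Convexity gives $D(Q_j\|w_j)\le d_j+o(1)$.

The squared $L^2$ distance between square roots of densities is bounded both by relative entropy and by the $L^1$ distance. Since the outputs approach one another, the triangle inequality gives

$$\|\sqrt{w_i}-\sqrt{w_j}\|_2\le\sqrt{d_i}+\sqrt{d_j}+o(1).$$

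The difference of the means is $\int(y-\frac12)(\sqrt{w_i}+\sqrt{w_j})(\sqrt{w_i}-\sqrt{w_j})\,dy$. By the Cauchy–Schwarz inequality,

$$|\theta_i-\theta_j|\le\sqrt{\chi d_i}+\sqrt{\chi d_j}.$$

The intervals with centers $\theta_j$ and radii $\sqrt{\chi d_j}$ therefore meet pairwise. Hence they have a common point $\zeta$.

Assume (b). Averaging the hypothesis over a centered Gaussian $t$ of variance $1/(2\tau^2)$ gives $\mathbb Ee^{\xi^2/(4\tau^2)}\le\sqrt2$. Two applications of (6) give

$$\int(y-x)^2dV\le4\tau^2(D_x(V)+1),\qquad\Big(\int y\,dV-x\Big)^2\le2\tau^2D_x(V).$$

By the first inequality, the outputs along the defining sequences have bounded second moments. As they approach one another in total variation, their means have a common subsequential limit $\zeta$. The second inequality and Jensen's inequality then give (13).

In both cases, (13) implies $\operatorname{Var}\theta\le\chi\,\pi\cdot d$. By (10) and concavity of the square root, all points of $\mathcal Z$ satisfy $v\le\chi d$, $v\le\sqrt{\chi d}$ and $v\le2\sqrt{\chi d}$ for the three named losses, respectively.

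For a general loss, uniform continuity gives a constant $C$ with $|H(\theta)-H(\theta')|\le\varepsilon/2+C(\theta-\theta')^2$. Then $v\le\varepsilon/2+C\chi d$ on $\mathcal Z$, so $\mathcal E(\varepsilon)>0$.

For the last assertion, take the sources $X\equiv0$ and $X\equiv1$ with weights $1-q$ and $q$. Give both the Gaussian law $V$ with mean $q$ and variance $\tau^2$. Then $v=q(1-q)$ and $\pi\cdot d=q(1-q)/(2\tau^2)$, which proves the formula. Theorem 5 with $\varphi(d)=2\tau^2d$ supplies the single predictor. □

Thus, under the square loss, universality over all noise laws satisfying (b) costs nothing in the exponent relative to known Gaussian noise.

## 5 Conclusion

The best large deviations exponent that can be guaranteed for all finite expert classes is the least cost, in relative entropy, of making suitably different clean sequences indistinguishable. The same notion determines which convex exponent curves one predictor can guarantee. Our predictors use knowledge of the sets $\mathcal W_0,\mathcal W_1$, and we make no claim about their computational efficiency. The single threshold $\varepsilon_{\max}$, the exponent of a prescribed expert class, and the best constant in the iterated logarithm bound are not determined here.

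## Appendix A

*Proof of Lemma 1:* Let $\mathcal R$ be the set of $\rho\in L^2(\mu)^m$ with $\rho_j\ge0$ and $\sum_jw_j\rho_j\le1$ almost everywhere. It is closed, bounded and convex, hence weakly compact. For each triple $c=(j,x,V)$ with $D_x(V)<\infty$, define on $[0,1]\times\mathcal R$

$$\Phi_c(a,\rho)=L(x,a)-L(x,f_j)-K\int\ln\rho_j\,dV-\kappa_{k(j)}D_x(V)-b_{k(j)}.$$

This is well defined because $V\ll\mu$, and bounded below because $\rho_j\le1/w_j$. The term $-\int\ln\rho_j\,dV$ is convex in $\rho$. It is lower semicontinuous in norm by Fatou's lemma, and hence also weakly lower semicontinuous.

*Step 1: every finite mixture of the $\Phi_c$ is nonpositive somewhere.* Let $(J,X,V)$ be a finitely supported random triple, and let $\pi$ be the law of $J$. Conditioning on $J=j$ gives test sources, with parameters $\theta_j,d_j,Q_j$. Let $a$ attain $H(\bar\theta)$, and put

$$\rho_j=\frac{\pi_j}{w_j}\cdot\frac{dQ_j/d\mu}{d\bar Q/d\mu}.$$

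Take $\rho_j=0$ when $\pi_j=0$ or the denominator vanishes. Then $\rho\in\mathcal R$, and

$$\mathbb E\int\ln\rho_J\,dV=\iota+D(\pi\|w)\ge\iota.$$

Also $\mathbb E[L(X,a)-L(X,f_J)]\le v(\pi,\theta)$, and $b_{k(j)}+\kappa_{k(j)}d_j\ge\varphi(d_j)$. Therefore $\mathbb E\,\Phi_{(J,X,V)}(a,\rho)\le\Gamma_K(\varphi)\le0$.

*Step 2: all the $\Phi_c$ are nonpositive at one point.* By compactness it suffices to treat finitely many triples $c_1,\ldots,c_s$. Let $\mathcal C$ be the set of $u\in\mathbb R^s$ for which some $(a,\rho)$ has $\Phi_{c_i}(a,\rho)\le u_i$ for all $i$. This set is nonempty (take $a=1/2$ and $\rho\equiv1$), bounded below, and closed under increasing coordinates. It is convex by (3), and closed by compactness and lower semicontinuity.

If $0\notin\mathcal C$, separation gives a probability vector $q$ with $\inf_{u\in\mathcal C}q\cdot u>0$. Since $\mathcal C$ is bounded below, we may perturb $q$ to be strictly positive. Step 1 then gives a point of $\mathcal C$ with $q\cdot u\le0$, a contradiction.

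*Step 3: the exponential form.* Take $(a,\rho)$ from Step 2. Fix $j$, $x$ and $W\in\mathcal W_x$, and write $\kappa=\kappa_{k(j)}$. For $M>0$, let $g=\min\{-(K/\kappa)\ln\rho_j,M\}$, which is bounded, and let $dV\propto e^g\,dW$. Equality in (6) gives

$$\kappa\ln\int e^g\,dW\le-K\int\ln\rho_j\,dV-\kappa D_x(V)\le b_{k(j)}+L(x,f_j)-L(x,a).$$

Letting $M\to\infty$ proves (7). In particular, the set where some $\rho_j\le0$, or where $\sum_jw_j\rho_j>1$, is null for every $W\in\mathcal W_0\cup\mathcal W_1$. Redefine all $\rho_j$ to be $1$ on that set. □

## Appendix B

*Proof of Lemma 2:* Suppose that for every positive integer $K$ there are test sources and weights with

$$v(\pi,\theta)-\sum_j\pi_j\varphi(d_j)-K\iota>0.\tag{14}$$

Since $\varphi(d)\ge\varphi(0)+d\min_k\kappa_k$ and $v\le\max H$, both $K\iota$ and $\pi\cdot d$ are bounded as $K\to\infty$.

Fix $\eta>0$. Partition $[0,1]$ into finitely many intervals on each of which $H$ varies by at most $\eta$. Group the sources according to the interval containing $\theta_j$ and the first line attaining $\varphi(d_j)$. Replace each group by its mixture, with the total weight of the group.

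Bias, cost and output are linear under mixing. Hence $\pi\cdot d$ is unchanged, $v$ decreases by at most $\eta$, and neither $\iota$ nor $\sum_j\pi_j\varphi(d_j)$ increases. The number of sources is now bounded independently of $K$.

Pass to a subsequence along which the number of sources is constant and the weights and biases converge. The sources with positive limiting weight have bounded costs, which we may also assume to converge. Since $\iota\to0$, Pinsker's inequality shows that their outputs approach one another. Their limits thus form a confusable list.

For every other source, $-\pi_j\varphi(d_j)\le-\pi_j\varphi(0)\to0$. Taking limits in (14) gives $\Gamma(\varphi)\ge-\eta$. Since $\eta$ was arbitrary, $\Gamma(\varphi)\ge0$, contrary to the hypothesis. □

## Appendix C

*Proof of Lemma 3:* Extend the lists periodically in $t$. Choose $\eta>0$ so that the two sides of (8) differ by at least $4\eta$. Let expert $F^{(i)}$ predict a periodic sequence $f_{t,i}\in(0,1)$ with

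$$\ell(\theta_{t,i},f_{t,i})\le H(\theta_{t,i})+\eta.$$

Fix a predictor $P$ and a number $\gamma>0$. Below, $n$ runs through the multiples of $T$.

*Step 1: choice of test sources.* For each $t\le T$ and $i\le N$, consider the $\nu$-th test source in the sequences witnessing confusability. To each value of $(X,V)$ attach $W\in\mathcal W_X$ with $D(V\|W)\le D_X(V)+1/\nu$. Draw $Y$ from $V$, and put

$$Z_{t,i}^{(\nu)}=\ln\frac{dV}{dW}(Y).$$

Then $\mathbb EZ_{t,i}^{(\nu)}\to d_{t,i}$ and $\mathbb E\exp(-Z_{t,i}^{(\nu)})\le1$. The negative parts are therefore uniformly integrable, and the laws are tight. Along a common subsequence they converge in distribution to variables $Z_{t,i}$. By Fatou's lemma these are integrable, with $\mathbb EZ_{t,i}\le d_{t,i}$.

For independent variables with these limiting laws, the law of large numbers gives

$$\Pr\Big\{\sum_{t\le n}Z_{t,i}\ge n(\bar d_i+\gamma)\Big\}\to0.$$

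For fixed $n$, the corresponding sums of independent $Z_{t,i}^{(\nu)}$ converge in distribution as $\nu\to\infty$. By the portmanteau theorem, we can choose $\nu=\nu(n)$ so large that:

- for each $i$, $\Pr\{\sum_{t\le n}Z^{(\nu)}_{t,i}\ge n(\bar d_i+\gamma)\}\to0$ as $n\to\infty$;
- every bias is within $1/n$ of the corresponding $\theta_{t,i}$;
- for each $t$, the $N$ outputs are within $1/n^2$ of one another in total variation.

Let $\mathbb Q_i$ be the law under which the tuples $(X_t,V_t,W_t,Y_t)$, $t\le n$, are drawn independently from the sources with index $i$. The laws of $Y^n$ under the various $\mathbb Q_i$ are within $1/n$ of one another.

*Step 2: large regret under some $\mathbb Q_i$.* Let $P'_t=[P_t]_\eta$, and define

$$\Delta_i(y^n)=\frac1n\sum_{t=1}^n\big[\ell(\theta_{t,i},P'_t(y^{t-1}))-\ell(\theta_{t,i},f_{t,i})\big].$$

Since $\ell$ is affine in its first argument, every $y^n$ satisfies

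$$\sum_i\pi_i\Delta_i(y^n)\ge\frac1T\sum_{t=1}^Tv(\pi,\theta_t)-\eta\ge\sum_i\pi_i\varepsilon_i+3\eta.$$

So the sets $\{\Delta_i\ge\varepsilon_i+3\eta\}$ cover $A^n$. For some $i=i(n)$, the $i$-th set has $\mathbb Q_1$-probability at least $1/N$, and hence $\mathbb Q_i$-probability at least $1/N-1/n$.

Under $\mathbb Q_i$, the bit $X_t$ is independent of the past. The losses of $P'$ and $F^{(i)}$ are bounded. Hence $L_{P'}(n)-L_{F^{(i)}}(n)-n\Delta_i$ is a sum of bounded martingale differences, plus an $O(1)$ term caused by the errors in the biases. It is therefore $o(n)$ in probability. Moreover, $R_n\ge L_{P'}(n)-L_{F^{(i)}}(n)-n\eta$ by (4). For all large $n$, we conclude that

$$\mathbb Q_i\Big\{R_n>n\varepsilon_i,\ \sum_{t\le n}\ln\frac{dV_t}{dW_t}(Y_t)<n(\bar d_i+\gamma)\Big\}\ge\frac1{2N}.\tag{15}$$

*Step 3: change of measure.* There is a realization of $(X_t,V_t,W_t)_{t\le n}$ given which (15) still holds. Take $(X_t,W_t)_{t\le n}$ as a deterministic input. On the event in (15), the density of $\prod_tV_t$ with respect to $\prod_tW_t$ is below $e^{n(\bar d_i+\gamma)}$. Hence

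$$\sup_\omega\Pr\{R_n>n\varepsilon_i\}\ge\frac1{2N}\,e^{-n(\bar d_i+\gamma)}.$$

Some index $i$ occurs for infinitely many $n$, and for it $I(P,\mathcal F,\varepsilon_i)\le\bar d_i+\gamma$. The class does not depend on $\gamma$, and some index occurs for a sequence of $\gamma$ tending to zero. This proves the lemma. □
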